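# An elementary proof of uniqueness and Hölder stability for robust semidefinite programs with full perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghaoui, Oustry, and Lebret studied the semidefinite program (SDP) that computes robust solutions under a full, norm-bounded, well-posed perturbation. Assuming strict feasibility, inf-compactness, and a nullspace condition on the perturbation model, they showed that its solution is unique, satisfies the quadratic growth condition, and is Hölder-stable with exponent 1/2. Their proof relies on second-order sensitivity theory for nonlinear programs. We give a short proof whose only tool beyond linear algebra is the separation of two convex sets. The main observation is that a single null vector of the optimal constraint matrix determines the solution. For uniqueness and growth, the proof needs only the nullspace condition and the existence of an optimal point.

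**Key words.** semidefinite programming, robustness, uniqueness, quadratic growth, Hölder stability

**AMS subject classifications.** 90C22, 90C31, 93B35

**Notation.** Vectors carry the Euclidean norm and matrices the induced norm. The symbols $\succeq$ and $\succ$ refer to the semidefinite order on symmetric matrices, and $\mathbf{Tr}$ is the trace.

## 1. Introduction

Consider the semidefinite program (SDP)

$$\text{minimize } c^Tx \ \text{ subject to } \ F(x)=F_0+\sum_{i=1}^m x_iF_i\succeq0, \tag{1}$$

with $c\in\mathbf R^m$, $c\neq0$, and symmetric $F_i\in\mathbf R^{n\times n}$. This problem may have many solutions, and they may jump when the data move.

El Ghaoui, Oustry, and Lebret [4] showed that robustness can remove both defects. If the constraint must survive every perturbation in a full matrix ball, one obtains a new SDP with one more variable. Under hypotheses H1–H3, recalled in section 4.1, its solution is unique, satisfies the quadratic growth condition, and is Hölder-stable [4, Thms. 4.2 and 4.3]. This result is our subject. It is the main theorem that [4] proves in detail, the SDP formulations there being consequences of earlier lemmas.

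The proof in [4], which is the only one we know, passes to a nonlinear program by a Schur complement. It then shows that the Hessian of the Lagrangian is positive definite, applies a second-order theorem of Bonnans, Cominetti, and Shapiro [2] to obtain growth, and applies a theorem of Shapiro [10] to obtain stability. Nonlinear dependence on the perturbation requires a further change of data.

The proof below uses none of these steps. We keep the constraint $\mathcal F(y)\succeq0$ in its affine form and find a vector $w$ for which the linear system $\mathcal F(y)w=0$ has the optimal point as its only solution. Growth and stability then both follow from the inequality $\|Mw\|^2\le\|M\|\,w^TMw$, valid for $M\succeq0$.

Several ingredients have precedents. Deducing uniqueness from the linear equations of complementarity is the nondegeneracy argument of Alizadeh, Haeberly, and Overton [1]. Square-root error bounds obtained from a dual matrix go back to Sturm [11]. Closest to our approach is the work of Ding and Udell [3], who derive error bounds, and then sensitivity estimates, by elementary means. They obtain the required injectivity by assuming strict complementarity and uniqueness. We assume neither: our contribution is to obtain injectivity directly from the perturbation model (Lemmas 4.1 and 4.2). Restoring feasibility by moving toward a Slater point is a standard device; see Robinson [9].

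Section 2 describes the problem. Section 3 recalls the SDP formulations, whose classical proofs are given in Appendix A so that the account is self-contained. Section 4, which does not depend on section 3, contains the whole proof of the main theorem. Section 5 gives examples, and Appendix B treats several independent blocks.

## 2. Problem definition

**2.1. Robust SDPs.** Let $L\in\mathbf R^{n\times p}$, $D\in\mathbf R^{q\times p}$, and $R(x)=R_0+\sum_{i=1}^m x_iR_i\in\mathbf R^{q\times n}$. As in [4], a perturbation $\Delta\in\mathbf R^{p\times q}$ turns $F(x)$ into

$$\mathbf F(x,\Delta)=F(x)+L\Delta(I-D\Delta)^{-1}R(x)+R(x)^T(I-D\Delta)^{-T}\Delta^TL^T.$$

Fix $\rho>0$ and a subspace $\mathcal D\subseteq\mathbf R^{p\times q}$. A point $x$ is *robustly feasible* if $\mathbf F(x,\Delta)$ is defined and positive semidefinite for all $\Delta\in\mathcal D$ with $\|\Delta\|\le\rho$. The robust problem is to minimize $c^Tx$ over such points.

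The perturbation is *full* if $\mathcal D=\mathbf R^{p\times q}$. Except in Theorem 3.2, we consider full perturbations and assume the well-posedness condition

$$\rho\|D\|<1. \tag{2}$$

**2.2. The associated SDP.** For $y=(x,\tau)\in\mathbf R^{m+1}$, put $\mathcal F(y)=A(x)+\tau J$, where

$$A(x)=\begin{bmatrix}F(x)&R(x)^T\\R(x)&0\end{bmatrix},\qquad J=\begin{bmatrix}-LL^T&-LD^T\\-DL^T&\rho^{-2}I-DD^T\end{bmatrix}.$$

The SDP studied in [4] is

$$\text{minimize } c^Tx\ \text{ subject to }\ \mathcal F(y)\succeq0. \tag{3}$$

Throughout, we split $w\in\mathbf R^{n+q}$ as $w=(v,z)$ and write $s=L^Tv+D^Tz$. Then

$$w^TJw=\rho^{-2}\|z\|^2-\|s\|^2. \tag{4}$$

## 3. Robust solutions via SDP

**3.1. Full perturbations.** The following is [4, Thm. 3.1], with the condition $L\ne0$ made explicit.

**Theorem 3.1.** *Let the perturbation be full, let (2) hold, and let $L\neq0$. Then $x$ is robustly feasible if and only if $\mathcal F(x,\tau)\succeq0$ for some $\tau$.*

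*Remark.* The condition $L\neq0$ cannot be dropped. For scalar data $F(x)=x$, $R(x)=1$, $L=D=0$, the point $x=0$ is robustly feasible, but no $\tau$ exists.

**3.2. Structured perturbations.** The following is [4, Thm. 3.2], with the transposes of $G$ placed so that the dimensions agree when $p\neq q$.

**Theorem 3.2.** *Let $S\succ0$, $T\succ0$, and $G\in\mathbf R^{p\times q}$ satisfy $S\Delta=\Delta T$ and $G\Delta^T=-\Delta G^T$ for all $\Delta\in\mathcal D$. Let $K$ be the symmetric matrix with*

$$w^TKw=\rho^{-2}z^TTz-s^TSs+2s^TGz.$$

*If $A(x)+K\succ0$, then $x$ is robustly feasible.*

## 4. Uniqueness and regularity

**4.1. Hypotheses.** The hypotheses of [4] on problem (3) are the following.

**H1.** There is a $\bar y$ with $\mathcal F(\bar y)\succ0$.

**H2.** The objective has bounded sublevel sets on the feasible set.

**H3.** (a) The matrices $\lambda R_0+\sum_i\xi_iR_i$, for $(\lambda,\xi)\neq(0,0)$, all have the same nullspace $\mathcal N$, and $\mathcal N\neq\mathbf R^n$.

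(b) If $L^Tv=0$ and $R(x)v=0$ for some $x$, then $v=0$.

Together, H1 and H2 give an optimal point. We make no other use of H2.

**4.2. A null vector that determines the solution.** Hypothesis H3 enters only through the first lemma.

**Lemma 4.1.** *Assume (2) and H3. Let $y^*=(x^*,\tau^*)$ be feasible for (3), and let $w\neq0$ satisfy $w^TJw\ge0$ and $\mathcal F(y^*)w=0$. Then $\mathcal F(y)w\neq0$ for every $y\in\mathbf R^{m+1}$ other than $y^*$.*

*Proof.* We have $\tau^*\neq0$. Otherwise $A(x^*)\succeq0$, which forces $R(x^*)=0$, contrary to H3(a).

Suppose that $\mathcal F(y)w=0$ with $y\neq y^*$. With $b=\rho^{-2}z-Ds$, the last $q$ rows of the two systems read

$$R(x)v+\tau b=0,\qquad R(x^*)v+\tau^*b=0.$$

Hence $(\tau^*R(x)-\tau R(x^*))v=0$. This matrix has the form in H3(a), with $(\lambda,\xi)=(\tau^*-\tau,\ \tau^*x-\tau x^*)\neq(0,0)$. So $v\in\mathcal N$, which gives $R(x^*)v=0$ and then $b=0$. Now (4) and $w^TJw\ge0$ yield

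$$\rho\|s\|\le\|z\|=\rho^2\|Ds\|\le(\rho\|D\|)\,\rho\|s\|.$$

By (2), $s=0$ and $z=0$. Thus $L^Tv=0$, and H3(b) gives $v=0$. This contradicts $w\neq0$. ∎

Such a vector exists at every optimal point.

**Lemma 4.2.** *Assume (2) and H3, and let $y^*$ be optimal for (3). There exist a nonzero $W\succeq0$, a real $\mu$, and a vector $w$ such that, for all $y\in\mathbf R^{m+1}$ and all $M\succeq0$,*

$$\mathbf{Tr}\,W\mathcal F(y)=\mu\,c^T(x-x^*), \tag{5}$$

$$\|Mw\|^2\le\|M\|\,\mathbf{Tr}\,WM, \tag{6}$$

$$\|y-y^*\|\le\|\mathcal F(y)w\|. \tag{7}$$

*Proof.* Let $\mathcal H$ be the hyperplane $\{y: c^Tx=c^Tx^*\}$. The affine set $\mathcal F(\mathcal H)$ contains no positive definite matrix, since a small step along $-c$ would then improve on $y^*$. Separating it from the cone of positive definite matrices gives a nonzero $W\succeq0$ with $\mathbf{Tr}\,W\mathcal F(y)\le0$ on $\mathcal H$. Being affine and bounded above on $\mathcal H$, this function of $y$ is constant there. It is nonnegative at $y^*$, so it vanishes on $\mathcal H$. This proves (5).

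Comparing coefficients of $\tau$ in (5) gives $\mathbf{Tr}\,WJ=0$. Write $W=\sum_k w_kw_k^T$ with all $w_k\neq0$. Since $\sum_kw_k^TJw_k=0$, one of these vectors, say $w$, satisfies $w^TJw\ge0$. For $M\succeq0$ we have $M^2\preceq\|M\|M$ and $w^TMw\le\mathbf{Tr}\,WM$, which proves (6).

By (5) and (6), $\mathcal F(y^*)w=0$. The map $y-y^*\mapsto\mathcal F(y)w$ is therefore linear, and it is injective by Lemma 4.1. So $\|\mathcal F(y)w\|\ge\sigma\|y-y^*\|$ for some $\sigma>0$. Dividing $w$ by $\sigma$, and $W$ and $\mu$ by $\sigma^2$, gives (7) and preserves (5) and (6). ∎

**4.3. Quadratic growth.** From now on, write $r=\|y-y^*\|$. Since $\mathcal F$ is affine, there is a $\kappa>0$ with $\|\mathcal F(y)\|\le\kappa(1+r)$ for all $y$.

**Theorem 4.1.** *Assume (2) and H3, and let $y^*$ be optimal for (3). (Such a point exists under H1 and H2.) There is an $\alpha>0$ such that every feasible $y$ satisfies*

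$$c^Tx\ge c^Tx^*+\alpha\,\frac{\|y-y^*\|^2}{1+\|y-y^*\|}. \tag{8}$$

*In particular, $y^*$ is the only solution of (3).*

*Proof.* Apply (7), then (6) with $M=\mathcal F(y)$, then (5):

$$r^2\le\|\mathcal F(y)w\|^2\le\|\mathcal F(y)\|\,\mathbf{Tr}\,W\mathcal F(y)\le\kappa(1+r)\,|\mu|\,c^T(x-x^*).$$

Take $\alpha=1/(\kappa(1+|\mu|))$. ∎

Since $r^2/(1+r)=r^2+o(r^2)$ as $r\to0$, inequality (8) contains the quadratic growth condition of [4, Thm. 4.2].

**4.4. Regularity.** Let $\tilde{\mathcal F}$ be an affine map from $\mathbf R^{m+1}$ to the symmetric matrices of order $n+q$. We call it a *$\delta$-perturbation* of $\mathcal F$ if each of its $m+2$ coefficient matrices is within $\delta$, in norm, of the corresponding coefficient of $\mathcal F$. The *perturbed problem* is (3) with $\tilde{\mathcal F}$ in place of $\mathcal F$. A feasible point is *$\epsilon$-suboptimal* if its objective exceeds the infimum by at most $\epsilon$.

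**Theorem 4.2.** *Assume (2) and H1–H3, and let $y^*$ solve (3). There exist $\gamma,\eta>0$ with the following property. If $\delta,\epsilon\ge0$ and $\delta+\epsilon\le\eta$, then for every $\delta$-perturbation the perturbed problem has a solution, and each of its $\epsilon$-suboptimal points satisfies*

$$\|y-y^*\|\le\gamma\sqrt{\delta+\epsilon}. \tag{9}$$

*Proof.* Take $W,\mu,w$ from Lemma 4.2, and take $\bar y$ and $\beta>0$ with $\mathcal F(\bar y)\succeq\beta I$. Equation (5) at $\bar y$ shows that $\mu>0$. Assume $\delta+\epsilon\le1$. The constants $C_i$ below do not depend on $\tilde{\mathcal F}$, $\delta$, $\epsilon$, or $y$. For all $y$,

$$\|\tilde{\mathcal F}(y)-\mathcal F(y)\|\le C_1\delta(1+r). \tag{10}$$

For $t\in[0,1]$, the point $y_t=(1-t)y^*+t\bar y$ thus satisfies $\tilde{\mathcal F}(y_t)\succeq(t\beta-C_2\delta)I$. For small $\delta$ we may take $t=C_2\delta/\beta$. Then $y_t$ is feasible for the perturbed problem, with objective at most $c^Tx^*+C_3\delta$. Consequently the closed set

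$$\mathcal S=\{y:\ \tilde{\mathcal F}(y)\succeq0,\ \ c^T(x-x^*)\le C_3\delta+\epsilon\}$$

is nonempty and contains all $\epsilon$-suboptimal points.

Let $y\in\mathcal S$ and $M=\tilde{\mathcal F}(y)$. By (5), (10), and $\mu>0$,

$$\|M\|\le C_4(1+r),\qquad \mathbf{Tr}\,WM\le C_4(1+r)(\delta+\epsilon).$$

Then (7), (10), and (6) give

$$r\le\|Mw\|+C_1\delta(1+r)\|w\|\le C_5(1+r)\sqrt{\delta+\epsilon}.$$

Once $C_5\sqrt{\delta+\epsilon}\le1/2$, this yields (9) with $\gamma=2C_5$. In particular $\mathcal S$ is compact, so the perturbed problem has a solution. ∎

Now let $F_i$, $R_i$, $L$, $D$, and $\rho$ be $\mathcal C^1$ functions of a parameter $u$, and let $\mathcal P(u)$ be the corresponding problem (3). Near $u=0$, the coefficients of $\mathcal F$ move by $\delta=O(\|u\|)$. Theorem 4.2 therefore gives the following.

**Corollary 4.1.** *If $\mathcal P(0)$ satisfies (2) and H1–H3, and $\epsilon=O(\|u\|)$, then there is a $\gamma>0$ such that, for all small $u$, every $\epsilon$-suboptimal point of $\mathcal P(u)$ satisfies $\|x-x^*\|\le\gamma\|u\|^{1/2}$.*

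This is [4, Thm. 4.3], together with its extensions to varying $\rho$ and to $D\neq0$. The perturbed data need not satisfy H3.

## 5. Examples

**5.1. Unstructured perturbations.** Following [4, sect. 5.1], take $L=I$, $D=0$, and $R(x)=\begin{bmatrix}1\\x\end{bmatrix}\otimes I$. Then H3 holds with $\mathcal N=\{0\}$. The constraint in (3) says that $\tau>0$ and $F(x)\succeq\big(\tau+\rho^2(1+\|x\|^2)/\tau\big)I$. Eliminating $\tau$ gives the problem

$$\text{minimize } c^Tx\ \text{ subject to }\ F(x)\succeq2\rho\sqrt{1+\|x\|^2}\;I.$$

By Theorem 4.1, this problem has at most one solution, whether or not it is strictly feasible.

**5.2. The exponent 1/2.** In the previous example, let $n=1$, $m=2$, $\rho=1$, $F(x)\equiv2\sqrt2$, and $c=(0,1)$. Hypotheses H1–H3 hold, the robust feasible set is the unit disk, and $x^*=(0,-1)$. A point of the unit circle with objective $-1+\epsilon$ lies at distance $\sqrt{2\epsilon}$ from $x^*$. So the power of $\epsilon$ in (9) cannot be improved.

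## 6. Conclusions

For full, well-posed perturbations satisfying H3, the solution of the robust SDP, when it exists, is determined by a linear system $\mathcal F(y)w=0$. The residual of this system bounds the distance to the solution and is in turn controlled by the objective gap. This gives quadratic growth and, under strict feasibility, Hölder stability.

The argument leaves two questions unanswered. Can exact solutions of the perturbed problem actually move by as much as $\sqrt\delta$ under H1–H3? And which structured perturbations admit an analogue of Lemma 4.1?

## Appendix A. Proofs of Theorems 3.1 and 3.2

The arguments here are classical. Theorem 3.1 is an instance of Yakubovich's $\mathcal S$-procedure; see the survey [8]. We use the choice of multiplier familiar from the Kreĭn–Šmul'jan theorem [7] (see also [6]), together with a rotation of two vectors as in Sturm and Zhang [12]. The scalings in Theorem 3.2 go back to Fan, Tits, and Doyle [5].

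Write $a(w)=w^TA(x)w$ and $j(w)=w^TJw$. If $I-D\Delta$ is invertible, then for each $v$ the equation $z=\Delta^Ts$ has the unique solution $z=(I-D\Delta)^{-T}\Delta^TL^Tv$. For this $z$,

$$v^T\mathbf F(x,\Delta)v=a(w). \tag{11}$$

*Proof of Theorem 3.1.* By (2), $I-D\Delta$ is invertible whenever $\|\Delta\|\le\rho$. A vector $w$ satisfies $z=\Delta^Ts$ for some such $\Delta$ exactly when $\|z\|\le\rho\|s\|$: take $\Delta=sz^T/\|s\|^2$, or $\Delta=0$ if $s=0$. By (4) and (11), robust feasibility of $x$ therefore means that

$$j(w)\le0\ \Longrightarrow\ a(w)\ge0. \tag{12}$$

If $\mathcal F(x,\tau)\succeq0$, its lower right block shows that $\tau\ge0$, and (12) follows.

Conversely, assume (12). Since $L\neq0$, the form $j$ takes negative values, so

$$\tau=\inf\{a(e): j(e)=-1\}$$

is finite and nonnegative. By homogeneity and (12), $a+\tau j\ge0$ wherever $j\le0$.

It remains to consider vectors $f$ with $j(f)=1$. Let $j(e)=-1$ and put $w_\theta=e\cos\theta+f\sin\theta$. Every quadratic form $g$ satisfies

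$$g(w_\theta)+g(w_{\theta+\pi/2})=g(e)+g(f).$$

By continuity, $j(w_\theta)=0$ for some $\theta$. The identity for $j$ gives $j(w_{\theta+\pi/2})=0$. The identity for $a$, with (12), then gives $a(e)+a(f)\ge0$. Taking the infimum over $e$ yields $a(f)+\tau\ge0$. Hence $A(x)+\tau J\succeq0$. ∎

*Proof of Theorem 3.2.* Let $\Delta\in\mathcal D$ with $\|\Delta\|\le\rho$, and let $w\neq0$ satisfy $z=\Delta^Ts$. Since $G\Delta^T$ is skew-symmetric, $s^TGz=0$. One polynomial interpolates the square root on the spectra of both $S$ and $T$, so $S^{1/2}\Delta=\Delta T^{1/2}$. It follows that

$$z^TTz=\|\Delta^TS^{1/2}s\|^2\le\rho^2s^TSs.$$

Thus $w^TKw\le0$, and so $a(w)>0$.

Since $a(0,z)=0$, there is no $z\neq0$ with $z=\Delta^TD^Tz$. Hence $I-D\Delta$ is invertible, and (11) gives $\mathbf F(x,\Delta)\succ0$. ∎

## Appendix B. Several blocks

With independently perturbed blocks, the constraint is $\mathcal F_k(x,\tau_k)\succeq0$ for $k=1,\dots,N$, where each $\mathcal F_k$ has the form in section 2.2. Assume (2) and H3 for each block, and let an optimal point be given. We show that (8) holds with $x-x^*$ in place of $y-y^*$. Under H1, the same is true of (9), for perturbations in which block $k$ still depends only on $(x,\tau_k)$. The restriction to $x$ is necessary, because an inactive block does not determine its $\tau_k$.

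Apply the separation step of Lemma 4.2 to $\mathbf{diag}(\mathcal F_1,\dots,\mathcal F_N)$. The diagonal blocks $W_k\succeq0$ of $W$ are not all zero, and

$$\sum_k\mathbf{Tr}\,W_k\mathcal F_k(x,\tau_k)=\mu\,c^T(x-x^*).$$

The coefficient of $\tau_k$ gives $\mathbf{Tr}\,W_kJ_k=0$. For each $k$ with $W_k\neq0$, the rest of that proof produces a vector $w_k$ satisfying (6) and (7) for block $k$, after a common rescaling.

Let $r$ be the largest of the distances $\|(x,\tau_k)-(x^*,\tau_k^*)\|$ over these $k$. Apply the final estimates in the proofs of Theorems 4.1 and 4.2 to a block attaining this maximum. At a feasible point of either problem, its trace term is at most the sum of all the trace terms, and only blocks with $W_k\ne0$ contribute to that sum. We obtain the same bounds on $r$ as before. Since $\|x-x^*\|\le r$ and $r^2/(1+r)$ is increasing, both claims follow.
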